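# On Axiomatic Characterizations of Modal Decompositions

Claude

*Autonomous unpublished manuscript*

***Abstract*—The modal decomposition of a joint distribution is the singular value decomposition of its divergence transition matrix (DTM). Many other matrices encode the same distribution, so one may ask what singles out this one. We give an axiomatic answer for strictly positive distributions on finite alphabets. Consider any rule that assigns to each distribution a decreasing list of numbers, starting at 1 and no longer than the smaller alphabet. Suppose the list obeys the data processing inequality, tensorizes under some monotone law, and is nondegenerate on weakly correlated bits. We prove that, up to a change of scale, it agrees with the maximal correlations to first order near independence. The agreement is exact at every strength of dependence if the scale is continuous and the list is stable under low-rank perturbations. It is also exact if the list consists of the singular values of a differentiable matrix and responds to dependence at first order. Consequently, up to sign, the DTM is the only differentiable representation that respects relabelings and Kronecker products, is a weak contraction, has singular values obeying data processing, and has nonzero derivative as two fair bits become correlated.**

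## I. Introduction

The expansion of a bivariate distribution into orthogonal modes goes back to Hirschfeld [1], and its leading coefficient is the maximal correlation of Gebelein [2] and Rényi [3]. The coefficients have two basic properties: they multiply under independent products, and none of them increases under local processing [4], [5]. They now underlie a broad theory of estimation, privacy, and feature extraction [6], [7]. Yet the DTM is not the only matrix that one can decompose. Word embeddings, for instance, are often built by factoring the information density, or pointwise mutual information [8], [9].

Makur, Wornell, and Zheng [10, Section II-B] asked why the DTM should be preferred to such alternatives, and gave what they described as a partial answer. They fixed the conditional expectation operator and its output Hilbert space, and varied the probability weights on its input space. They proved that only the true marginal makes the operator a weak contraction [10, Theorem 2]. This selects a weighting once the operator and the $\mathcal L^2$ geometry have been accepted. It does not compare the DTM with nonlinear representations, or with other ways of measuring the strength of a mode.

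In this paper, we treat the question without fixing an operator or a geometry. Our first result shows that data processing and tensorization, with a normalization and a nondegeneracy condition, force the maximal correlations to first order near independence. Our second result makes this exact under either of two regularity conditions, and leads to a characterization of the DTM itself. The results are stated in section II and proved in sections III and IV.

### A. Modal Decompositions and Kernels

All alphabets are finite, and letters of probability zero are discarded. A *distribution* $P=P_{X,Y}$ has strictly positive entries unless we say otherwise. Let $K\triangleq\min\{|\mathcal X|,|\mathcal Y|\}$. The *density* of $P$ has the modal decomposition
$$L(x,y)\triangleq\frac{P(x,y)}{P_X(x)P_Y(y)}=1+\sum_{i=1}^{K-1}\sigma_i(P)f_i(x)g_i(y),\tag{1}$$
where the $f_i$, and likewise the $g_i$, are centered and orthonormal. The numbers $1=\sigma_0>\sigma_1\ge\sigma_2\ge\cdots$ are the singular values of the DTM $\mathbf B(P)$, whose $(y,x)$th entry is $\sqrt{P_X(x)P_Y(y)}\,L(x,y)$. All lists are padded with zeros.

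We write $P\succeq Q$ if $Q$ results from passing $X$ and $Y$ through independent channels. For $|\rho|<1$, let $W_\rho$ be the distribution of two uniform signs $a,b\in\{\pm1\}$ with density $1+\rho ab$.

A *kernel* is a real function $H(x,y)$ on a pair of finite probability spaces that has zero mean in each variable. We write $\sigma_1(H)\ge\sigma_2(H)\ge\cdots$ for its singular values as an operator between the two $\mathcal L^2$ spaces, and $\|H\|_2$ for its $\mathcal L^2(P_XP_Y)$-norm. When $H>-1$, let $[H]$ be the distribution with density $1+H$. On product spaces, define
$$(H\oplus H')\big((x,x'),(y,y')\big)\triangleq H(x,y)+H'(x',y').$$
Let $J(a,b)\triangleq ab$, so that $W_\rho=[\rho J]$.

We write $H\succeq H'$ if $H'(X',Y')=\mathbb E[H(X,Y)|X',Y']$ for some independent pairs $(X,X')$ and $(Y,Y')$. When $H>-1$, this implies $[H]\succeq[H']$. A kernel and its pullback to larger probability spaces dominate each other, and we identify them.

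### B. Motivation: From One Coefficient to a Spectrum

Data processing and tensorization do not characterize $\sigma_1$ alone. The contraction coefficient for Kullback-Leibler (KL) divergence has both properties and differs from $\sigma_1^2$ [11], [12], and there are whole families of further examples [13]. We show that rigidity appears once a *list* of coefficients is required, because the number of entries above a threshold is an integer.

Several uniqueness theorems are related in spirit. Chentsov [14] characterized the Fisher metric, starting from a Riemannian structure. Pietsch [15] showed that all $s$-numbers coincide for operators between given Hilbert spaces. Aubrun and Nechita [16] characterized $\ell_p$-norms by multiplicativity. For scalar divergences, additivity and data processing lead to Rényi divergences [17], and the tensorizable $f$-divergences are classified in [18] without prescribing the tensorization formula.

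Closer to our subject, Xu and Zheng [19] showed that features invariant under dependence-preserving transformations are functions of the modes in (1). Their criterion is also met by factorizations of the information density, so it does not separate the two representations.

## II. Characterization of Spectra and Representations

### A. Characterization of Maximal Correlations

A *dependence spectrum* assigns to each distribution $P$ a list
$$1=s_0(P)\ge s_1(P)\ge\cdots\ge0,\qquad s_i(P)=0\ \text{ for } i\ge K,$$
subject to three axioms. We call $\phi(\rho)\triangleq s_1(W_\rho)$, $0\le\rho<1$, its *scale*.

- **(D) Data processing.** If $P\succeq Q$, then $s_i(P)\ge s_i(Q)$ for all $i$.
- **(T) Tensorization.** There is an operation $*$ on $[0,1]$, nondecreasing in each argument and with $1*v=v*1=v$, such that $s(P\otimes Q)$ is always the decreasing rearrangement of the numbers $s_i(P)*s_j(Q)$.
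- **(N) Nondegeneracy.** For every $\lambda>1$, we have $\phi(\lambda\tau)>\phi(\tau)$ for all sufficiently small $\tau>0$.

Thus $\phi$ is nondecreasing and vanishes only at $0$. The spectrum is *multiplicative* if $v*w=vw$. The first theorem assumes no continuity, convexity, or matrix structure.

**Theorem 1** (Local Uniqueness)**.** *Let $s$ be a dependence spectrum. Let $P_\tau=[\tau H+E_\tau]$, where $H$ and $E_\tau=o(\tau)$ are kernels on a fixed pair of spaces. For every $k\ge1$ and $t>0$, and all sufficiently small $\tau>0$:*
$$s_k(P_\tau)>\phi(t\tau)\ \text{ if } t<\sigma_k(H),\qquad s_k(P_\tau)\le\phi(t\tau)\ \text{ if } t>\sigma_k(H).\tag{2}$$

Away from independence, we use either one of two regularity conditions.

- The spectrum is *rank-stable* if for every $r$ there is an $m$ such that $s_{i+m}(P)\le s_i(Q)$ for all $i$, whenever $P$ and $Q$ have the same marginals and $\operatorname{rank}(P-Q)\le r$.
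- The spectrum is *smooth* if $\phi'(0)>0$ and $s(P)$ lists the singular values of a matrix $\mathbf M(P)\in\mathbb R^{|\mathcal Y|\times|\mathcal X|}$ that is differentiable in $P$ for each pair of alphabets.

In the second condition, each entry of $\mathbf M(P)$ may depend nonlinearly on all of $P$.

**Theorem 2** (Global Uniqueness)**.** *Let $s$ be a dependence spectrum that is rank-stable or smooth. Then $\phi$ is strictly increasing, and for every $P$ and $i\ge1$:*
$$s_i(P)=\phi(\sigma_i(P)),\tag{3}$$
*provided $\phi$ is continuous at $\sigma_i(P)$. If $s$ is also multiplicative, then $s_i(P)=\sigma_i(P)^\alpha$ for all $P$ and $i$, with a constant $\alpha>0$ that equals $1$ in the smooth case.*

Conversely, every increasing bijection $\phi$ of $[0,1]$ defines a rank-stable spectrum through (3), by [5, Theorem 2] and Weyl's inequality. Thus the freedom of scale cannot be removed.

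### B. Characterization of the DTM Function

When the axioms are imposed on matrices, they determine the singular vectors as well.

**Theorem 3** (Uniqueness of DTMs)**.** *Suppose $\mathbf M(P)\in\mathbb R^{|\mathcal Y|\times|\mathcal X|}$ is differentiable in $P$ for each pair of alphabets, and:*

1. *relabeling the alphabets relabels the rows and columns of $\mathbf M$ accordingly;*
2. *$\mathbf M(P\otimes Q)=\mathbf M(P)\otimes\mathbf M(Q)$;*
3. *the spectral norm satisfies $\|\mathbf M(P)\|_{\mathrm s}\le1$;*
4. *the singular values of $\mathbf M$ satisfy (D);*
5. *the derivative of $\rho\mapsto\mathbf M(W_\rho)$ at $0$ is nonzero.*

*Then $\mathbf M(P)=\pm\mathbf B(P)$ for all $P$, with a sign depending only on the alphabet sizes.*

None of conditions 2–5 can be dropped. Each of the following violates only the indicated condition.

| Condition | Representation |
|---|---|
| 2 | $\frac12\big(\mathbf B(P)+\mathbf B(P_XP_Y)\big)$ |
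| 3 | $e^{I(X;Y)}\,\mathbf B$ |
| 4 | $\sqrt{P_XP_Y}\,L^\beta$ scaled to unit spectral norm, for $\beta\notin\{0,1\}$ |
| 5 | $\mathbf B\mathbf B^{\mathrm T}\mathbf B$ |

### C. Consequences for Other Candidates

**Corollary 4** (Alternative Spectra)**.** *The following hold:*

1. *No dependence spectrum is additive, in the sense that $v*w=0$ for all $v,w<1$.*
2. *No dependence spectrum has $s_1$ equal to the KL contraction coefficient $\eta(P)\triangleq\sup_{Q_X\ne P_X}D(Q_Y\|P_Y)/D(Q_X\|P_X)$, where $Q_Y$ is the output of $P_{Y|X}$ on input $Q_X$.*
3. *Give the real functions on each finite probability space any norm, in such a way that all conditional expectation operators $\mathbf P_{X|Y}$ between these spaces are weak contractions. If the approximation numbers $s_i(P)\triangleq\min_{\operatorname{rank}\mathbf R\le i}\|\mathbf P_{X|Y}-\mathbf R\|$ satisfy (T) with $v*w=vw$, then $s_i=\sigma_i$.*

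*Proof.* Since $P\succeq[\tau(L-1)]$, Theorem 1 gives
$$\sigma_k(P)>0\ \Longrightarrow\ s_k(P)>0.\tag{4}$$
Hence $\phi(\rho)*\phi(\rho)=s_3(W_\rho\otimes W_\rho)>0$. As $\phi(\rho)<1$ for small $\rho$ by (N), part 1 follows.

For part 2, the scale would be $\eta(W_\rho)=\rho^2$ [11]. Let $X$ be Bernoulli with parameter $1/10$, and let $u(1)=3$ and $u(0)=-1/3$. The kernel $H=u(x)b$ has $\sigma_1(H)=1$. Taking $Q_X$ to be the point mass at $1$, Pinsker's inequality gives $\eta([\tau H])\ge9\tau^2/(2\log10)>1.9\tau^2$. This contradicts (2) with $t=1.1$.

For part 3, the constant function $1$ has the same norm in every space, so $s_0=1$. Composition with contractions gives (D), and rank stability holds with $m=r$. The distance from an invertible operator to the singular operators is the reciprocal of the norm of its inverse. For $W_\rho$, the inverse is $\Pi_0+\rho^{-1}\Pi_1$, where $\Pi_0$ takes the mean and $\Pi_1=I-\Pi_0$. So $\phi(\rho)\sim\rho/\|\Pi_1\|$ as $\rho\to0$. This gives (N), and Theorem 2 applies with $\alpha=1$. ■

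Part 1 covers the information density. Center $\log L$ in both variables, rescale its singular values by $v\mapsto v/(1+v)$, and prepend a $1$. The resulting list satisfies (N) and the additive form of (T), so it must violate (D).

## III. Analysis Near Independence

In this section, we prove Theorem 1 by reducing it to a uniqueness theorem for kernels. We begin with some elementary channel constructions.

**Lemma 5** (Local Simulations)**.** *Let $H$ and $H'$ be kernels on the same spaces, let $r$ be the rank of $H$, and let $0\le\lambda\le1$.*

1. *We have $H\succeq\lambda H$ and $H\oplus H'\succeq\lambda^2H+(1-\lambda)^2H'$. If $H,H'>-1$, then also $[H]\otimes[H']\succeq[\lambda^2H+(1-\lambda)^2H']$.*
2. *There is a constant $C$, depending only on the spaces, such that $\rho=C\|H\|_2$ satisfies $\rho J^{\oplus r}\succeq H$. If $\rho<1$, then also $W_\rho^{\otimes r}\succeq[H]$.*
3. *For some $\epsilon>0$, we have $H\succeq\epsilon^2\bigoplus_{i\le r}\sigma_i(H)J$.*

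*Proof.* For part 1, first resample $X$ with probability $1-\lambda$. For the other two relations, let each party independently output its first coordinate with probability $\lambda$, and its second otherwise.

For part 2, unit vectors on a fixed finite space are uniformly bounded. So the singular value decomposition gives $H=\rho\sum_{i\le r}u_i\otimes v_i$, with centered factors satisfying $\sum_i|u_i|\le1$ and $\sum_i|v_i|\le1$. On input $(a_1,\dots,a_r)$, output $x$ with probability $P_X(x)(1+\sum_ia_iu_i(x))$, and do likewise for $y$.

For part 3, write $H=\sum_i\sigma_if_i\otimes g_i$. On input $x$, output $(a_1,\dots,a_r)$ with probability $2^{-r}(1+\epsilon\sum_ia_if_i(x))$, and do likewise for $y$. The conditional mean of $f_i(X)$ is then $\epsilon a_i$. ■

### A. Uniqueness for Kernels

**Theorem 6** (First-Order Uniqueness)**.** *Suppose each kernel is assigned real numbers $S_1(H)\ge S_2(H)\ge\cdots\ge0$, finitely many of them nonzero, such that:*

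- *(F1) $S(cH)=cS(H)$ for $c>0$, and $H\succeq H'$ implies $S_k(H)\ge S_k(H')$ for all $k$;*
- *(F2) $S(H\oplus H')$ is obtained by merging the lists $S(H)$ and $S(H')$;*
- *(F3) $S(J)=(1,0,0,\dots)$.*

*Then $S_k(H)=\sigma_k(H)$ for all $H$ and $k$.*

We assume (F1)–(F3) throughout this subsection. By parts 2 and 3 of Lemma 5, $S(H)$ has exactly $\operatorname{rank}H$ nonzero entries. By part 1,
$$S_{i+j-1}(H+H')\le\max\{S_i(H)/\lambda^2,\ S_j(H')/(1-\lambda)^2\}.$$
Optimizing over $\lambda$ gives
$$\sqrt{S_{i+j-1}(H+H')}\le\sqrt{S_i(H)}+\sqrt{S_j(H')}.\tag{5}$$
In particular,
$$S_{i+r}(H+H')\le S_i(H)\quad\text{if }\operatorname{rank}H'\le r.\tag{6}$$

For i.i.d. sequences $x=(x_1,\dots,x_n)$ and $y=(y_1,\dots,y_n)$, define
$$\bar H_n\triangleq\frac1n\sum_{l,l'}H(x_l,y_{l'}),\qquad H_n^\circ\triangleq H^{\oplus n}-\bar H_n=\sum_{l,l'}\Big(\mathbb 1_{l=l'}-\frac1n\Big)H(x_l,y_{l'}).$$
If $H$ has rank one, then $H_n^\circ$ has rank at most $n-1$. This saving of one dimension drives the proof.

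For example, $\bar J_n=\bar a\otimes\bar b$ with $\bar a=n^{-1/2}\sum_la_l$. Since $\mathbb E[a_l|\bar a]=\bar a/\sqrt n$, we have $J^{\oplus n}\succeq\bar J_n$. Also, (6) gives $1=S_n(J^{\oplus n})\le S_1(\bar J_n)$. Therefore,
$$S(\bar J_n)=(1,0,0,\dots).\tag{7}$$

The next lemma gives continuity uniformly over alphabets. Its second half is the familiar comparison of a sub-Gaussian variable with a Gaussian in the convex order.

**Lemma 7** (Dimension-Free Bound)**.** *There is an absolute constant $C_0$ such that $S_1(H)\le C_0r^2\|H\|_2$ whenever $\operatorname{rank}H\le r$.*

*Proof.* By (5), it suffices to treat $H=u\otimes v$, where $u$ and $v$ are centered with unit variance. For a unit vector $\theta\in\mathbb R^n$, put $u_\theta=\sum_l\theta_lu(x_l)$ and $v_\theta=\sum_l\theta_lv(y_l)$. The kernel $H^{\oplus n}-u_\theta\otimes v_\theta$ has rank at most $n-1$, so
$$S_1(H)=S_n(H^{\oplus n})\le S_1(u_\theta\otimes v_\theta).$$

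We choose $\theta$ to have many scales. Let $\Lambda$ be the log-moment generating function of $u$ or of $v$. The ratio $\Lambda(z)/z^2$ tends to $1/2$ at zero and to $0$ at infinity. Hence there are $A,R>1$ such that, for both functions, this ratio is at most $A$ everywhere and at most $3/4$ unless $|z|\in[1/R,R]$.

Fix integers $q>R^2$ and $m\ge4A$. For each $j=1,\dots,m$, give $\theta$ a block of $q^{2j}$ entries equal to $q^{-j}/\sqrt m$. For any $z$, at most one block has $|z\theta_l|\in[1/R,R]$. Thus each $Z\in\{\pm u_\theta,\pm v_\theta\}$ satisfies
$$\log\mathbb E[e^{zZ}]\le(3/4+A/m)z^2\le z^2.$$

For $t\ge0$, use $w_+\le e^{zw-1}/z$ with $z=1+t/2$ to get $\mathbb E(Z-t)_+\le e^{-t^2/4}$. For a standard Gaussian $\Gamma$ and $C=200$, on the other hand,
$$\mathbb E(C\Gamma-t)_+\ge C\,\mathbb P(\Gamma\ge t/C+1)\ge\frac{C}{\sqrt{2\pi}}e^{-4-t^2/C^2}>e^{-t^2/4}.$$
Since $Z$ is bounded, the central limit theorem shows that a sufficiently long normalized sum of signs $\bar a$ satisfies $\mathbb E(Z-t)_+\le\mathbb E(C\bar a-t)_+$ for all $t\ge0$. Applying this to $-Z$, and using that both means vanish, extends it to all real $t$.

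This is the convex order, so Strassen's theorem [20] gives a coupling with $\mathbb E[C\bar a|Z]=Z$. Consequently $C^2\bar a\otimes\bar b\succeq u_\theta\otimes v_\theta$, and (7) yields $S_1(H)\le C^2$. ■

**Lemma 8** (Gaussian Limit)**.** *For every kernel $H$ and every $k$, we have $S_k(\bar H_n)\to\sigma_k(H)$.*

*Proof.* Write $H=\sum_{i\le r}\sigma_if_i\otimes g_i$. Then $\bar H_n=\sum_i\sigma_i\bar f_i\otimes\bar g_i$, where $\bar f_i=n^{-1/2}\sum_lf_i(x_l)$. The kernel $D_n=\bigoplus_i\sigma_i\bar J_n=\sum_i\sigma_i\bar a_i\otimes\bar b_i$ has $S(D_n)=\sigma(H)$ by (7).

The vectors $(\bar f_i)$ and $(\bar a_i)$ have identity covariance and converge in law to a standard Gaussian vector. Weak convergence together with convergence of second moments gives convergence in quadratic Wasserstein distance [21, Theorem 6.9]. So the two vectors can be coupled, on a finite space, with mean squared distance tending to zero. Couple $(\bar g_i)$ and $(\bar b_i)$ in the same way. On these spaces, $\bar H_n-D_n$ has rank at most $2r$ and $\|\bar H_n-D_n\|_2\to0$. Now apply Lemma 7 and (5). ■

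The kernel $\bar H_n$ depends only on the types, i.e., empirical distributions, of the two sequences. A type can be exchanged for an independent one by altering few letters, which leads to the following lemma.

**Lemma 9** (Exchange of Types)**.** *For kernels $G$ and $H$ on the same spaces, let*
$$U_n\triangleq G^{\oplus n}\oplus\bar H_n,\qquad V_n\triangleq(G_n^\circ+\bar H_n)\oplus\bar G_n.$$
*Then $\sqrt{S_k(V_n)}\le\sqrt{S_k(U_n)}+o(1)$ as $n\to\infty$, uniformly in $k$.*

*Proof.* Let $\pi$ be the type of $x$, and let $\pi'$ be an independent copy of $\pi$. Define $\chi$ and $\chi'$ similarly for $y$. As functions of $(x,\pi')$ and $(y,\chi')$,
$$U_n=G_n^\circ(x,y)+\bar G_n(\pi,\chi)+\bar H_n(\pi',\chi'),$$
$$V_n=G_n^\circ(x,y)+\bar H_n(\pi,\chi)+\bar G_n(\pi',\chi').$$

For each pair $(\pi,\pi')$, fix a joint type $\gamma$ with these marginals and with $\gamma(c,c)=\min\{\pi(c),\pi'(c)\}$ for all $c\in\mathcal X$. Given $(x,\pi')$, draw $\tilde x$ uniformly among the sequences for which $(x,\tilde x)$ has joint type $\gamma$. Given both types, $\tilde x$ is uniform on the type class of $\pi'$. Hence $(\tilde x,\pi)$ has the same law as $(x,\pi')$. Moreover,
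$$\mathbb P(\tilde x_l=c'\mid x,\pi')=q_X(c'|x_l),\qquad q_X(c'|c)\triangleq\gamma(c,c')/\pi(c),$$
where $q_X(\cdot|c)$ is the point mass at $c$ if $\pi(c)=0$. Construct $\tilde y$ and $q_Y$ independently in the same way.

Evaluate $U_n$ at $((\tilde x,\pi),(\tilde y,\chi))$ and condition on the original variables. This shows that $U_n\succeq V_n+E_n$, where
$$E_n=\sum_{c\in\mathcal X,\,e\in\mathcal Y}\Delta(c,e)F_{ce},\qquad F_{ce}=\sum_{l,l'}\Big(\mathbb 1_{l=l'}-\frac1n\Big)\mathbb 1_{x_l=c}\mathbb 1_{y_{l'}=e},$$
$$\Delta(c,e)=\sum_{c',e'}G(c',e')\Big[\big(q_X(c'|c)-\mathbb 1_{c'=c}\big)q_Y(e'|e)+\mathbb 1_{c'=c}\big(q_Y(e'|e)-\mathbb 1_{e'=e}\big)\Big].$$
By (5), it suffices to prove that $S_1(-E_n)\to0$.

We need two facts about $F_{ce}$. First, $F_{ce}=F^{\oplus n}-\bar F_n$ for the fixed kernel $F=(\mathbb 1_c-P_X(c))\otimes(\mathbb 1_e-P_Y(e))$. So $S_1(\pm F_{ce})$ is bounded in $n$, by (F2), (5), and Lemma 8. Second,
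$$\pm F_{ce}\succeq\pm\,m_Xm_YF_{ce}\tag{8}$$
for all functions $m_X(\pi,\pi')$ and $m_Y(\chi,\chi')$ with values in $[0,1]$. To see this, permute $x$ uniformly at random with probability $1-m_X$, and do likewise for $y$. This preserves the laws, and averaging over permutations annihilates $F_{ce}$.

Now $E_n$ is a linear combination, with fixed coefficients, of boundedly many kernels $m_Xm_YF_{ce}$. In each term, one multiplier is $|q_X(c'|c)-\mathbb 1_{c'=c}|$ or its analog for $Y$. When $\pi(c)>0$, the former is at most $|\pi(c)-\pi'(c)|/\pi(c)$. By Hoeffding's inequality, it exceeds $n^{-1/4}$ with probability at most $4e^{-\delta\sqrt n}$ for a constant $\delta>0$.

Split each term according to this event. The part where the multiplier is at most $n^{-1/4}$ has $S_1=O(n^{-1/4})$, for either sign, by (8). The other part has rank at most $n$ and $\mathcal L^2$-norm at most $2ne^{-\delta\sqrt n/2}$, so its $S_1$ tends to zero by Lemma 7. Summing with (5) completes the proof. ■

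*Proof of Theorem 6.* Let $H=\sum_{i\le r}\sigma_if_i\otimes g_i$ have rank $r\ge1$, and fix $R>1$. Define a chain from $G_0=0$ through $G_r=H$ to $G_{2r}=RH$ by
$$G_j=\sum_{i\le j}\sigma_if_i\otimes g_i,\qquad G_{r+j}=H+(R-1)G_j\qquad(0\le j\le r).$$
Choose $0<t<R\min\{\sigma_r(H),S_r(H)\}$ different from all the numbers $S_k(G_j)$ and $\sigma_k(G_j)$. For any kernel $G$, let $\nu(G)$ and $\mu(G)$ count the entries of $S(G)$ and $\sigma(G)$, respectively, that exceed $t$. Then $\mu-\nu$ vanishes at both ends of the chain.

Let $G$ and $G'$ be consecutive kernels in the chain. Their difference has rank one, and $\mu(G')-\mu(G)\in\{0,1\}$. Put $A_n=G_n^\circ+\bar G'_n$. By Lemma 8, the entries of $S(G^{\oplus n}\oplus\bar G'_n)$ stay a positive distance from $t$ for large $n$. Lemmas 8 and 9 therefore give
$$\nu(A_n)+\mu(G)\le n\,\nu(G)+\mu(G').$$
Also, $G'^{\oplus n}-A_n=(G'-G)_n^\circ$ has rank at most $n-1$, so (6) gives $n\,\nu(G')\le\nu(A_n)+n-1$. Combining the two bounds,
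$$n\big(\nu(G')-\nu(G)\big)\le\mu(G')-\mu(G)+n-1.$$
Since $\nu$ is integer-valued, this forces $\nu(G')-\nu(G)\le\mu(G')-\mu(G)$.

Thus $\mu-\nu$ is nondecreasing along the chain. As it vanishes at both ends, $\nu(H)=\mu(H)$. Letting $R\to\infty$, this equality holds for a dense set of thresholds $t>0$. Hence $S(H)=\sigma(H)$. ■

### B. From Distributions to Kernels

*Proof of Theorem 1.* Axiom (T) gives
$$s_k(P\otimes Q)\le\max\{s_k(P),s_1(Q)\}.\tag{9}$$
With part 2 of Lemma 5, this shows that small kernels on fixed spaces satisfy
$$s_1([H])\le\phi(C\|H\|_2).\tag{10}$$

Next, we claim that for small $\rho>0$,
$$\phi(\rho)*\phi(\rho)\le\phi(4\rho^2).\tag{11}$$
The left side is $s_3(W_\rho\otimes W_\rho)$. By part 1 of Lemma 5,
$$[4\rho J^{\oplus2}]\otimes[4\rho^2a_1a_2b_1b_2]\succeq W_\rho\otimes W_\rho.$$
The second factor can be simulated from $W_{4\rho^2}$. For the first, let $z$ be uniform on the vertices of a centered equilateral triangle in $\mathbb R^2$ with $|z|=\sqrt2$. Send $z$ to $a\in\{\pm1\}^2$ with probability $(2+\langle z,a\rangle)/8$. Then $\mathbb E[z|a]=a/2$, so $[8\rho\langle z,b\rangle]\succeq[4\rho J^{\oplus2}]$. Since $z$ takes three values, the first factor has $s_3=0$. Now (9) proves (11).

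Fix a sequence of values $\tau\downarrow0$ and a free ultrafilter on it. Say that a property holds for *almost all* $\tau$ if it holds on a member of the ultrafilter. With $\sup\emptyset=0$, define
$$S_k(H)\triangleq\sup\big\{t>0:\ s_k([\tau H/t])>\phi(\tau)\text{ for almost all }\tau\big\}.$$
These numbers are finite by (10), and vanish for $k\ge K$. Property (F1) follows from the definition and (D), and (F3) follows from (N).

For $E_\tau=o(\tau)$ and $0<\lambda<1$, Lemma 5 gives
$$[\tau H/\lambda^2]\otimes[E_\tau/(1-\lambda)^2]\succeq[\tau H+E_\tau],$$
$$[\tau H+E_\tau]\otimes[-\lambda^2E_\tau/(1-\lambda)^2]\succeq[\lambda^2\tau H].$$
By (10), both second factors have $s_1\le\phi(\tau)$ for small $\tau$. Take $\lambda$ near $1$ and apply (9). Provided $S_k(H)\ne1$, we obtain for almost all $\tau$:
$$s_k([\tau H+E_\tau])>\phi(\tau)\iff S_k(H)>1.\tag{12}$$

To verify (F2), consider
$$[\tau H/t]\otimes[\tau H'/t]=[\tau(H\oplus H')/t+O(\tau^2)].$$
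In the spectrum of this product, every term $s_i*s_j$ with $i,j\ge1$ is at most $\phi(\tau)$ for small $\tau$, by (10) and (11). So the number of entries after $s_0$ that exceed $\phi(\tau)$ is the sum of the corresponding numbers for the two factors. By (12), the number of entries of $S$ above $t$ is additive under $\oplus$ for all but finitely many $t$. This is (F2).

Theorem 6 now gives $S=\sigma$. Rescaling $H$ and $\tau$ reduces (2) to the case $t=1$. If (2) failed along some sequence $\tau\downarrow0$, then the construction above on that sequence would contradict (12). ■

## IV. Analysis Away from Independence

Both cases of Theorem 2 start from the same observation. Tensoring $P$ with weakly correlated bits reproduces its spectrum at a small scale, where first-order arguments apply.

### A. Rank-Stable Spectra

*Proof of Theorem 2, rank-stable case.* Fix $P$, and let $m$ be the stability constant for rank $K$. Fix $n>m+K$, and $\lambda>0$ with $\lambda\sigma_i(P)\ne1$ for all $i\ge0$. Let $T_\tau=P\otimes W_{\lambda\tau}^{\otimes n}$. Subtracting $L-1$ from its density gives, for small $\tau$, the distribution
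$$T'_\tau=[\lambda\tau H+O(\tau^2)],\qquad H=L(x,y)\sum_{j\le n}a_jb_j.$$
The two distributions have the same marginals, and their difference has rank less than $K$. By (1), the singular values of $H$ are $n$ copies of each $\sigma_i(P)$, including $\sigma_0$.

Count the entries after $s_0$ that exceed $\phi(\tau)$, for small $\tau$. By Theorem 1, the count for $T'_\tau$ is
$$n\,\#\{i\ge0:\lambda\sigma_i(P)>1\}.$$
The spectrum of $W_{\lambda\tau}^{\otimes n}$ consists of $1$, then $n$ copies of $\phi(\lambda\tau)$, and then entries that are at most $\phi(\tau)$ by (11). So the count for $T_\tau$ is within $K$ of
$$n\,\#\{i\ge0:s_i(P)*\phi(\lambda\tau)>\phi(\tau)\}.$$
The two counts differ by at most $m$. Since $n>m+K$, the two index sets have the same size. Both are initial segments, so for all $i$ and all small $\tau$,
$$s_i(P)*\phi(\lambda\tau)>\phi(\tau)\iff\lambda\sigma_i(P)>1.$$

Apply this to two distributions, with $1/\lambda$ between the singular values being compared. Since $*$ is monotone,
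$$\sigma_i(P)<\sigma_j(Q)\ \Longrightarrow\ s_i(P)<s_j(Q).\tag{13}$$
Comparing with the distributions $W_\rho$ shows that $\phi$ is strictly increasing. It also shows that $\phi(\rho)<s_i(P)$ for $\rho<\sigma_i(P)$, and that $s_i(P)<\phi(\rho)$ for $\rho>\sigma_i(P)$. This proves (3).

If $s$ is multiplicative, the entries of $\sigma(W_\rho^{\otimes k})$ and $s(W_\rho^{\otimes k})$ with index $2^k-1$ are $\rho^k$ and $\phi(\rho)^k$. By (13), $\rho^k<\rho'^{\,l}$ implies $\phi(\rho)^k<\phi(\rho')^l$ for all positive integers $k$ and $l$. Hence $\log\phi(\rho)/\log\rho$ is a constant $\alpha>0$ on $(0,1)$. In particular, $\phi$ is continuous and (3) holds everywhere. ■

### B. Smooth Spectra

Here we show that the representation reduces to a diagonal reweighting of the DTM. We then remove the weights by a test-vector argument modeled on [10, Theorem 2]. The use of auxiliary signs to create symmetry parallels [14] and [16].

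We need a theorem of Dieudonné [22]: a linear bijection of $\mathbb R^{K\times K}$ that maps singular matrices to singular matrices has the form $N\mapsto A_1NA_2$ or $N\mapsto A_1N^{\mathrm T}A_2$, with $A_1$ and $A_2$ invertible. We denote the singular values of a general matrix by $\varsigma_0\ge\varsigma_1\ge\cdots$.

*Proof of Theorem 2, smooth case.* Let $\kappa=\phi'(0)$. Suppose first that $P$ is square and invertible, with $K\ge2$. For a function $N(x,y)$, viewed as a matrix with rows indexed by $y$, let $T(N)$ be the distribution of $((X,a),(Y,b))$ with density
$$L(x,y)+ab\,N(x,y).$$
Here $a$ is a uniform sign independent of $X$, and likewise for $b$ and $Y$. This is a distribution for all small $N$, and it depends affinely on $N$.

Since $T(0)=P\otimes W_0$, the $2K\times2K$ matrix $\mathbf M(T(0))$ has rank $K$ by (T) and (4). Choose orthonormal bases in which it equals $\operatorname{diag}(\Sigma,0)$ with $\Sigma$ invertible. Let $\mathcal AN$ be the lower right block of the derivative of $\tau\mapsto\mathbf M(T(\tau N))$ at zero. Then $\mathcal A$ is a linear map on $K\times K$ matrices. Block elimination multiplies $\mathbf M(T(\tau N))$ on each side by a matrix $I+O(\tau)$ and produces $\operatorname{diag}(\Sigma+O(\tau),\,\tau\mathcal AN+o(\tau))$. Therefore, as $\tau\downarrow0$,
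$$s_{K+j}(T(\tau N))=\tau\,\varsigma_j(\mathcal AN)+o(\tau),\qquad0\le j<K.\tag{14}$$
We establish three properties of $\mathcal A$.

*First, $\|\mathcal AN\|_{\mathrm F}^2$ is a diagonal quadratic form in the entries of $N$.* Changing the sign of a row or column of $N$ only relabels $T(\tau N)$. By (D) and (14), the form is invariant under these changes, so its cross terms vanish.

*Second,*
$$\|\mathcal AN\|_{\mathrm s}\ge\kappa|\bar N|,\qquad\bar N\triangleq\sum_{x,y}P_X(x)P_Y(y)N(x,y).\tag{15}$$
To see this, let each party keep its sign, keep its letter with probability $\sqrt{C\tau}$, and otherwise resample the letter. Then
$$T(\tau N)\succeq\big[\tau\big(C(L-1)\oplus\bar NJ\big)+o(\tau)\big].$$
For large $C$, the $K$th singular value of the kernel $C(L-1)\oplus\bar NJ$ is $|\bar N|$. Theorem 1 and (14) give (15). In particular, the diagonal form above has positive coefficients, so $\mathcal A$ is a bijection.

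*Third, $\mathcal A$ maps each matrix $N=\xi(x)\zeta(y)$ to a matrix of rank at most one.* Choose $\epsilon>0$ with $L'=(L-\epsilon)/(1-\epsilon)>0$. If $(Z,Y)$ has density $L'$, then $P$ is obtained through the strictly positive channel
$$V(x|z)=(1-\epsilon)\mathbb 1_{x=z}+\epsilon P_X(x).$$
Split one letter $z_0$ into equiprobable letters $z_+$ and $z_-$. Put $h(z_\pm)=\pm1/P_X(z_0)$, and $h=0$ elsewhere. For a small fixed $\delta>0$, give $(Z,(Y,b))$ the density
$$L'(z,y)+(\tau/\delta)\,h(z)\,b\,\zeta(y).$$
Send $z_\pm$ to $(x,a)$ with probability $\frac12\big(V(x|z_0)\pm\delta a\,\xi(x)P_X(x)\big)$, and send every other $z$ to $(x,a)$ with probability $\frac12V(x|z)$. The output is $T(\tau N)$. Since $Z$ has $K+1$ letters, $s_{K+1}(T(\tau N))=0$ for small $\tau$, and the claim follows from (14).

By linearity, $\mathcal A$ does not increase rank, so Dieudonné's theorem applies. Transposing the output does not change singular values, so we may take $\mathcal AN=A_1NA_2$ when computing them. The first property forces $A_1^{\mathrm T}A_1$ and $A_2A_2^{\mathrm T}$ to be diagonal. Hence there are positive functions $w_X$ and $w_Y$ such that $\mathcal AN$ has the singular values of the matrix with entries
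$$\kappa\sqrt{w_X(x)P_X(x)}\;N(x,y)\,\sqrt{w_Y(y)P_Y(y)}.\tag{16}$$

Take $N=L$, so that $T(\tau L)=P\otimes W_\tau$. Let $\tilde{\mathbf B}=\operatorname{diag}(\sqrt{w_Y})\,\mathbf B\operatorname{diag}(\sqrt{w_X})$. For small $\tau$ we have $\phi(\tau)<s_{K-1}(P)$, so (T) and (14) give
$$s_j(P)*\phi(\tau)=\kappa\tau\,\varsigma_j(\tilde{\mathbf B})+o(\tau).\tag{17}$$
The case $j=0$ shows that $\|\tilde{\mathbf B}\|_{\mathrm s}=1$. Since $\tilde{\mathbf B}$ maps $\sqrt{P_X/w_X}$ to $\sqrt{w_YP_Y}$, we get
$$\mathbb E[w_Y]\le\mathbb E[1/w_X].$$
On the other hand, (15) and (16) with $N=1/(w_Xw_Y)$ give
$$\mathbb E[1/w_X]\,\mathbb E[1/w_Y]\le1.$$
Thus $\mathbb E[w_Y]\,\mathbb E[1/w_Y]\le1$, and the Cauchy-Schwarz inequality forces $w_Y$ to be constant. The same argument applied to $\tilde{\mathbf B}^{\mathrm T}$ shows that $w_X$ is constant. As $\|\mathbf B\|_{\mathrm s}=1$, we conclude that $w_Xw_Y=1$ and $\tilde{\mathbf B}=\mathbf B$.

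Now (17) proves (13) for square invertible distributions, including $W_\rho$ for $\rho>0$. The scale is continuous because $\mathbf M$ is, so (3) follows for these distributions as before. In the multiplicative case, (17) directly gives $s_j(P)=\sigma_j(P)$.

Continuity extends both conclusions to all square distributions. Finally, splitting letters makes any distribution square, and changes neither $s$ nor $\sigma$ because it is reversible. ■

### C. Recovering the Matrix

*Proof of Theorem 3.* By condition 1, $\mathbf M(W_\rho)$ has entries $\frac12(\beta_0(\rho)+\beta_1(\rho)ab)$, with $\beta_0$ even and $\beta_1$ odd. Its singular values are $|\beta_0|$ and $|\beta_1|$, and condition 5 says that $\beta_1'(0)\ne0$.

The distributions $P$ and $P\otimes W_0$ simulate each other, and $\mathbf M$ is not identically zero. So conditions 2 and 4 give $|\beta_0(0)|=1$. Since $P\succeq W_0$, conditions 3 and 4 give $\|\mathbf M(P)\|_{\mathrm s}=1$. The singular values of $\mathbf M$ therefore form a smooth multiplicative spectrum with $\kappa=|\beta_1'(0)|$.

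Let $P$ be square and invertible with $K\ge2$. The right and left null spaces of $\mathbf M(P)\otimes\mathbf M(W_0)$ consist of the functions that are odd in $a$ and in $b$, respectively. Express $\mathcal A$ in the bases $\mathbb 1_x\,a/\sqrt2$ and $\mathbb 1_y\,b/\sqrt2$. By condition 1, $\mathcal A$ commutes with sign changes of rows and columns. Hence it acts by entrywise multiplication by some function $\omega(x,y)$. By (16) with $w_Xw_Y=1$, we have $|\omega|=\kappa\sqrt{P_XP_Y}$.

Condition 2 gives $\mathcal AL=\beta_1'(0)\mathbf M(P)$. So the entries of $\mathbf M(P)$ equal those of $\mathbf B(P)$ in absolute value. By continuity, this holds for all square $P$. The entries of $\mathbf B$ never vanish and the simplex is connected, so the sign of each entry is independent of $P$. At the uniform distribution, condition 1 makes all the signs equal. Thus $\mathbf M=\pm\mathbf B$ in the square case, which is immediate when $K=1$.

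For rectangular $P$, choose $Q$ of transposed shape. Then $\mathbf M(P)\otimes\mathbf M(Q)=\pm\mathbf B(P)\otimes\mathbf B(Q)$, so $\mathbf M(P)$ is a scalar multiple of $\mathbf B(P)$. The scalar has modulus one, and is constant by continuity. ■

We close with two limitations. Our results concern strictly positive distributions, and carry over to distributions with zero entries when the spectrum or matrix extends continuously to them. Also, we have not determined whether Theorem 2 remains true with neither regularity condition. By Theorem 1, any counterexample would have to agree with the maximal correlations to first order at every product distribution.
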